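# Constraint Violation Adapts to Smoothness but Not to Strong Convexity in High-Dimensional Distributed Bandit Convex Optimization with One-Point Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed bandit convex optimization with time-varying constraints, where every agent samples its loss and constraint functions at one point per iteration. Performance is the larger of the expected static network regret and the expected network cumulative constraint violation. We determine, up to logarithmic factors, what one algorithm can guarantee when the strong convexity and the smoothness of the losses are unknown. The characterization holds on the unit ball of $\mathbb R^p$, for a fixed network, an oblivious adversary, no Slater condition, strong convexity parameters up to a numerical constant, and $T=\lceil p^\theta\rceil$ iterations with $2<\theta<3$.

For a known class of losses, the optimal orders are $p^{1/2}T^{3/4}$ (convex), $p^{2/3}T^{2/3}$ (strongly convex), $p^{4/7}T^{5/7}$ (smooth) and $p^{4/5}T^{3/5}$ (smooth and strongly convex). Not knowing the smoothness costs only logarithmic factors. Not knowing the strong convexity costs a polynomial factor. Every algorithm with $\tilde{\mathcal O}(p^{1/2}T^{3/4})$ regret for convex losses has $\tilde\Omega(p^{1/2}T^{3/4})$ violation on some strongly convex instance. Every algorithm with $\tilde{\mathcal O}(p^{2/3}T^{2/3})$ violation for strongly convex losses has $\tilde\Omega(p^{4/9}T^{7/9})$ regret on some convex instance. All matching upper bounds come from one distributed algorithm, which uses a common random seed and runs over time-varying directed graphs.

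## I. Introduction

In bandit convex optimization (BCO), a decision maker repeatedly picks a point $x_t$ in a convex set $\mathbb X\subseteq\mathbb R^p$ and sees only the value $l_t(x_t)$ of an unknown convex loss. Its static regret after $T$ iterations is

$$\sum_{t=1}^T l_t(x_t)-\min_{x\in\mathbb X}\sum_{t=1}^T l_t(x).$$

Gradient methods with one-point sampling have regret of order $T^{3/4}$ for convex losses [2]. The order improves to $T^{2/3}$ under strong convexity [3] or smoothness [4], and to $T^{1/2}$ under both [5]. Each rate needs its own exploration radius. More elaborate methods reach $T^{1/2}$ for all convex losses [6], and the authors of [7] obtain $\tilde{\mathcal O}(p^{3/2}T^{1/2})$. That bound is vacuous for $T<p^3$. In fact, the authors of [8] show that $p^{1/2}T^{3/4}$ is the optimal order under noisy feedback when $p^2\lesssim T\lesssim p^{10/3}$.

Inequality constraints that need to hold only in the long run were studied in [9]. When they vary with time, an algorithm is also judged by its cumulative constraint violation (CCV). Regret and CCV can both be made $\tilde{\mathcal O}(T^{1/2})$ with full information [10], and $\tilde{\mathcal O}(T^{3/4})$ with bandit feedback [11]. For networks, the authors of [12] treat one-point loss feedback with known static constraints, and the authors of [13] treat time-varying constraints with two-point sampling. The authors of [1] use one-point sampling for both losses and constraints. For $g\in(0,1/4)$, they state regret bounds $\mathcal O(T^{3/4+g})$ for convex losses and $\mathcal O(T^{2/3+4g/3})$ for strongly convex losses.

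The algorithm of [1] does not use the strong convexity parameter, and its CCV bound is $\mathcal O(T^{1-g/2})$ in both cases. The algorithm of [12] uses that parameter, and its CCV bound improves under strong convexity. This raises the question studied here: can the violation of a one-point algorithm benefit from properties of the losses that it is not told?

With gradient feedback, regret adapts to unknown curvature at little cost [14]. With one-point feedback, the authors of [15] adapt to curvature that is revealed after each iteration, and they note that generic model selection [16] loses a polynomial factor. Such losses are unavoidable in some other bandit problems, including adaptation to the smoothness of a nonconvex function [17], [18]. Those lower bounds do not apply to convex losses. Our contributions are as follows.

- We propose a distributed algorithm that knows neither the strong convexity parameter $\mu$ nor the smoothness parameter $\beta$. Its input is a violation budget, which may depend on the unknown $\beta$. For fixed $p$ and $g\in[0,1/12)$, it has convex regret $\tilde{\mathcal O}(T^{3/4+g})$ and CCV $\tilde{\mathcal O}(T^{3/4-3g})$. It needs the horizon, a common random seed and an oblivious adversary (Theorem 1).
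- We prove a lower bound that links two classes of losses. In high dimension, a regret guarantee for weakly curved losses forces violation on strongly curved ones. The bound holds for every algorithm and every communication protocol (Theorem 2).
- On the unit ball, with a fixed network, $T=\lceil p^\theta\rceil$ and $2<\theta<3$, the two theorems match for the larger of regret and CCV. Every algorithm is dominated, up to logarithmic factors, by the proposed one with a suitable budget (Corollary 1). Unknown smoothness then has a logarithmic price, while unknown strong convexity has a polynomial price (Corollary 2).

TABLE I compares the upper bounds.

**TABLE I.** Network regret and CCV for fixed $p$, omitting logarithms. The first three rows are as reported in [1].

| Reference | Sampling (loss; constraint) | Convex | Strongly convex |
|---|---|---|---|
| [12] | one-point; known and static | $T^{\max\{g,1-g/3\}}$, $T^{1-g/2}$ | $T^{2/3}$, $T^{1/2}$ |
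| [13] | two-point; two-point | $T^{\max\{g,1-g\}}$, $T^{1-g/2}$ | $T^{g}$, $T^{1-g/2}$ |
| [1] | one-point; one-point | $T^{3/4+g}$, $T^{1-g/2}$ | $T^{2/3+4g/3}$, $T^{1-g/2}$ |
| This paper | one-point; one-point | $T^{3/4+g}$, $T^{3/4-3g}$ | $T^{\max\{3/4-3g,\,5/8+3g/2\}}$, $T^{3/4-3g}$ |

Section II formulates the problem. Section III presents the algorithm and the bounds, and Section IV concludes. The proofs are in the Appendix.

**Notations:** $\mathbb B^p$ is the Euclidean unit ball and $[n]=\{1,\dots,n\}$. The projection onto $\mathbb X$ is $\mathcal P_{\mathbb X}$, and $[\cdot]_+$ is the componentwise positive part. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. The letter $C$ denotes numerical constants that may change from line to line, and $L=\ln(3nT)$. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ hide powers of $\ln T$.

## II. Problem Formulation

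A network of $n$ agents communicates over directed graphs $\mathcal G_t=([n],\mathcal E_t)$. At iteration $t$, the agents exchange messages. Agent $i$ then selects $x_{i,t}\in\mathbb X$ and privately observes $l_{i,t}(x_{i,t})\in\mathbb R$ and $c_{i,t}(x_{i,t})\in\mathbb R^{m_i}$. The adversary is oblivious, so all functions are fixed before the first iteration.

Let $l_t=\frac1n\sum_j l_{j,t}$, let $c_t$ be the concatenation of $c_{1,t},\dots,c_{n,t}$, and let $\mathcal X_T=\{x\in\mathbb X: c_t(x)\le 0\text{ for all }t\in[T]\}$. As in [1], define

$$\text{Net-Reg}=\frac1n\sum_{i=1}^n\sum_{t=1}^T l_t(x_{i,t})-\min_{x\in\mathcal X_T}\sum_{t=1}^T l_t(x),\qquad \text{Net-CCV}=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[c_t(x_{i,t})]_+\|.$$

**Assumption 1.**
(a) The set $\mathbb X$ is closed and convex, and $r\mathbb B^p\subseteq\mathbb X\subseteq\mathbb B^p$ for a known $r>0$.
(b) Each $l_{i,t}$ and each component of $c_{i,t}$ is convex. Both maps are $1$-Lipschitz and bounded in norm by $1$.
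(c) The set $\mathcal X_T$ is nonempty.

**Assumption 2.** The union of any $B$ consecutive graphs is strongly connected. The agents have identifiers, know $n$, $B$ and $T$, and share a random seed.

**Definition 1.** For $\mu\in[0,1]$ and $\beta\in[1,\infty]$, let $\mathcal I(\mu,\beta)$ be the set of instances satisfying Assumption 1 whose local losses are $\mu$-strongly convex and have $\beta$-Lipschitz gradients. The value $\beta=\infty$ imposes no smoothness. For a given algorithm, put

$$R(\mu,\beta)=\sup_{\mathcal I(\mu,\beta)}\mathbf E[\text{Net-Reg}],\qquad V(\mu,\beta)=\sup_{\mathcal I(\mu,\beta)}\mathbf E[\text{Net-CCV}],\qquad J=\max\{R,V\}.$$

The constraints are never assumed to be smooth or strictly feasible. All bounds below are expressed through

$$\Psi_{\mu,\beta}(\rho)=\rho\cdot\max\{\rho,\sqrt{\rho/\beta}\}\cdot\max\{\mu,\rho\}.\tag{1}$$

Informally, regret $\rho T$ costs violation $p^2/\Psi_{\mu,\beta}(\rho)$. The function $\Psi=\Psi_{\mu,\beta}$ is increasing, $\Psi(1)=1$, and

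$$s\Psi(\rho)\le\Psi(s\rho)\le s^3\Psi(\rho)\qquad(s\ge1).\tag{2}$$

## III. Proposed Distributed Algorithm and Performance Analysis

### A. Proposed Distributed Algorithm

Using the common seed, all agents select the same point $x_t$. Agent $i$ records $l_{i,t}(x_t)$ and $\|[c_{i,t}(x_t)]_+\|$. Every agent forwards all records from the last $D=(n-1)B+1$ iterations. A record reaches a new agent in every $B$ iterations until all agents have it. Hence, by iteration $t+D$, everyone knows the values at $x_t$ of

$$f_t=l_t\qquad\text{and}\qquad h_t=\|[c_t]_+\|/\sqrt n.$$

The network runs $D$ independent copies of Algorithm 1 in rotation, so no copy experiences a delay. Put

$$N=\lceil T/D\rceil,\qquad P=p/r,\qquad \epsilon=P^2/N,\qquad \Lambda=1+\ln N.$$

Each copy works in phases, indexed by a guess $\hat\beta$ of the smoothness. A phase has a per-iteration violation budget $\nu=\nu(\hat\beta)\in[\sqrt\epsilon,1/16]$. It keeps one learner for each target accuracy $\rho\in\mathcal R$, where

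$$\delta_\rho=\max\{\rho,\sqrt{\rho/\hat\beta}\},\qquad \lambda_\rho=\frac{\epsilon}{\nu\rho\delta_\rho},\qquad \mathcal R=\Big\{\rho\in\{\tfrac14,\tfrac18,\dots\}:\rho\ge\nu,\ \lambda_\rho\le1\Big\}.$$

Note that $1/4\in\mathcal R$. The remaining parameters are

$$\Gamma=\{\nu,2\nu,4\nu,\dots\}\cap(0,1],\qquad \chi_\gamma(s)=\min\{[s-4\gamma]_+,10\gamma\},$$

$$\xi=\frac{\nu}{(200P)^2},\qquad \eta=\frac{\nu}{7\Lambda},\qquad a_t=\frac{N}{N\nu+t}.$$

From here on, $t$ counts the iterations of the current phase whenever the algorithm is discussed.

---

**Algorithm 1** Budgeted One-Point Sampling (one copy)

**Input:** budgets $\nu(1),\nu(2),\nu(4),\dots\in[\sqrt\epsilon,1/16]$.

For $\hat\beta=1,2,4,\dots$, start a phase with $y_\rho=0$, $w_\rho=N\rho+\lambda_\rho$, $M_\rho=1$ and $S_\rho=0$ for $\rho\in\mathcal R$. For $t=1,2,\dots$, while iterations remain:

1. Set $\tilde\pi_\rho\propto e^{-\eta S_\rho}$, $\pi_\rho=(1-\nu)\tilde\pi_\rho+\nu/|\mathcal R|$ and $q_\rho=\frac14\min\{\pi_\rho,\nu/\delta_\rho\}$. Draw a learner $\varrho\sim\pi$.
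2. Choose one of three kinds of step.
   - *Loss step*, with probability $q_\varrho/\pi_\varrho$: set $\gamma=\delta_\varrho$ and draw $u$ uniformly from the unit sphere.
   - *Test step*, with probability $q_\varrho/\pi_\varrho$: draw $j$ uniformly from $\{0,1,2\}$, set $\gamma=j\delta_\varrho$, and draw $u$ uniformly from $\mathbb B^p$.
   - *Constraint step*, otherwise: draw $\gamma\in\Gamma$ with probability proportional to $1/\gamma$, and draw $u$ uniformly from the unit sphere.
3. Select $x_t=(1-\gamma)y_\varrho+\gamma ru$ and obtain $f_t(x_t)$ and $h_t(x_t)$.
4. After a loss step or a constraint step, respectively, update
$$y_\varrho\leftarrow\mathcal P_{\mathbb X}\Big(y_\varrho-\frac{Pf_t(x_t)}{w_\varrho\delta_\varrho q_\varrho}u\Big)\qquad\text{or}\qquad y_\varrho\leftarrow\mathcal P_{\mathbb X}\Big(y_\varrho-\frac{\chi_\gamma(h_t(x_t))}{300P}u\Big).$$
5. Set $\hat\ell_\varrho=f_t(x_t)/\pi_\varrho$ and $\hat h_\varrho=[h_t(x_t)-2\gamma-12\nu]_+$. After a test step, set $\hat s_\varrho=3(-1)^j\binom2jf_t(x_t)/q_\varrho$. All other $\hat\ell_\rho,\hat h_\rho,\hat s_\rho$ are zero.
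6. For every $\rho\in\mathcal R$, set $b_\rho=6a_t\nu/\pi_\rho$ and update
$$w_\rho\leftarrow w_\rho(1+\xi\hat h_\rho)+\lambda_\rho,\qquad S_\rho\leftarrow S_\rho+\hat\ell_\rho-b_\rho,\qquad M_\rho\leftarrow M_\rho\Big(1+\frac{\hat s_\rho-8\rho}{64\Lambda N\rho}\Big).$$
7. End the phase if $\max_\rho M_\rho\ge N^2$.

---

Since $\gamma\le1$, we have $x_t\in\mathbb X$ and $\|x_t-y_\varrho\|\le2\gamma$.

The loss step uses the estimator of [2]. The bonus $b_\rho$ follows the corralling methods of [16], [19], and the multiplicative growth of $w_\rho$ is related to the exponential potential of [10]. The constraint step plays the role of the Polyak feasibility step in [20]. Its random radius and clipped signal ensure that the expected squared distance to a feasible point never increases. The test step estimates a second difference of the loss, which is an observable upper bound on the smoothing error.

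### B. Network Regret and CCV

We first give the upper bounds.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\epsilon\le1/256$, and run Algorithm 1 as described above. Then, simultaneously for all $\mu\in[0,1]$ and $\beta\in[1,\infty]$,

$$V(\mu,\beta)\le C\sqrt n\,L^3\,T\sup_{\hat\beta\le\beta}\nu(\hat\beta),\tag{3}$$

$$R(\mu,\beta)\le CL^3\,T\sup_{\hat\beta\le\beta}\Big\{\nu(\hat\beta)+\Psi_{\mu,\hat\beta}^{-1}\big(\epsilon/\nu(\hat\beta)\big)\Big\},\tag{4}$$

where $\hat\beta$ ranges over $1,2,4,\dots$.

The proof is given in Appendix B.

**Remark 1.** We always have $\Psi_{\mu,\beta}^{-1}(s)\le\min\{s^{1/3},\sqrt{s/\mu}\}$. For fixed $p$ and large $T$, the constant budget $\nu=T^{-1/4-3g}$ therefore gives the last row of TABLE I. At $g=1/36$, the CCV is $\tilde{\mathcal O}(T^{2/3})$. The regret is then $\tilde{\mathcal O}(T^{2/3})$ for every fixed unknown $\mu>0$, and $\tilde{\mathcal O}(T^{7/9})$ for $\mu=0$. The CCV exponent in [1] exceeds $7/8$. Unlike [1], we use the horizon and a common seed, and we do not treat dynamic regret.

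The next theorem is the main result. Its hypothesis and its conclusion concern different classes of losses.

**Theorem 2.** There are numerical constants $\mu_0,c>0$ such that the following holds. Let $\mathbb X=\mathbb B^p$, $T\ge p$, $\mu\in[0,\mu_0]$, $\beta\in[1,\infty]$ and $\rho\in(0,\mu_0]$. Put $\delta=\max\{\rho,\sqrt{\rho/\beta}\}$ and $\lambda=\max\{\mu,\rho\}$, and suppose that

$$\rho\lambda\ge\frac{L}{cp},\qquad nT\le\frac{c\rho}{\delta^2\lambda}\cdot\frac{p^3}{L^2}.\tag{5}$$

Then every algorithm with one-point sampling, with arbitrary communication and shared randomness, satisfies

$$R(\mu,\beta)\le\rho T\quad\Longrightarrow\quad V(\mu_0,\beta)\ge\frac{c\,p^2}{nL\,\Psi_{\mu,\beta}(\rho)}.\tag{6}$$

The proof is given in Appendix C. The constants are not optimized.

**Remark 2.** The proof builds two instances that return the same samples with high probability. In both, the visible minimizer of the loss follows a random walk. The first instance is $\mu_0$-strongly convex. The second has a hidden valley that leads to the endpoint of the walk, so low regret requires tracking every step. Tracking requires exploration, and exploration violates a constraint that is too hard to learn. The algorithm cannot tell the instances apart, so it pays this violation on the first one too.

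The hidden linear relation in our constraint, and its analysis through a posterior Fisher matrix, come from the unconstrained lower bound of [8]. Concealing later steps of a construction is reminiscent of parallel lower bounds such as [21]. The pair of instances, the multiplicative constraint noise and the log-determinant estimate in Lemma 8 are what we add.

We call the following setting the *high-dimensional regime*: $\mathbb X=\mathbb B^p$, Assumption 2 holds, $n$, $B$ and $\theta\in(2,3)$ are fixed, $T=\lceil p^\theta\rceil$, and $p\to\infty$. Hidden constants may depend on $n$, $B$ and $\theta$.

**Corollary 1.** In the high-dimensional regime, consider any algorithm with one-point sampling and let $J$ be its performance. Uniformly over $\mu\in[0,\mu_0]$ and $\beta\in[1,\infty]$,

$$J(\mu,\beta)=\tilde\Omega\Big(\sup_{\hat\beta\le\beta}\Big\{J(\mu_0,\hat\beta)+T\,\Psi^{-1}_{\mu,\hat\beta}\big(p^2/J(\mu_0,\hat\beta)\big)\Big\}\Big).\tag{7}$$

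Moreover, Algorithm 1 with a single choice of budgets has regret and CCV at most $\tilde{\mathcal O}(J(\mu,\beta))$ on all these classes simultaneously.

To identify the price of each unknown parameter, let $\rho_*(\mu,\beta)$ solve $\rho\,\Psi_{\mu,\beta}(\rho)=p^2/T$, and put $J^*=T\rho_*$.

**Corollary 2.** In the high-dimensional regime, the following hold.

(a) For $\mu\in[0,\mu_0]$, every algorithm has $J(\mu,\beta)=\tilde\Omega(J^*(\mu,\beta))$. Given only $\mu$, Algorithm 1 achieves $J(\mu,\beta)=\tilde{\mathcal O}(J^*(\mu,\beta))$ for all $\beta$ simultaneously.

(b) Let $\beta\in\{1,\infty\}$. If $R(0,\beta)=\tilde{\mathcal O}(J^*(0,\beta))$, then $V(\mu_0,\beta)=\tilde\Omega(J^*(0,\beta))$.

(c) Let $\beta\in\{1,\infty\}$. Among algorithms with $V(\mu_0,\beta)=\tilde{\mathcal O}(J^*(\mu_0,\beta))$, the optimal order of $R(0,\beta)$ is given in the last column of TABLE II.

**TABLE II.** Optimal orders in the high-dimensional regime, omitting logarithms.

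| Losses | $J^*(0,\beta)$ | $J^*(\mu_0,\beta)$ | Convex regret in (c) |
|---|---|---|---|
| Lipschitz, $\beta=\infty$ | $p^{1/2}T^{3/4}$ | $p^{2/3}T^{2/3}$ | $p^{4/9}T^{7/9}$ |
| Smooth, $\beta=1$ | $p^{4/7}T^{5/7}$ | $p^{4/5}T^{3/5}$ | $p^{12/25}T^{19/25}$ |

Both corollaries are proved in Appendix D.

**Remark 3.** By (b), an algorithm that is optimal for convex losses gains no polynomial factor in worst-case violation from strong convexity. For $\beta=\infty$, this implication extends to all $\theta\in(2,4)$, because (5) then holds for $\mu=0$ and $\rho$ equal to $(p^2/T)^{1/4}$ times any power of $\ln T$. We make no optimality claim for fixed $p$ and $T\to\infty$. Theorem 2 also does not rule out adaptation of the regret alone.

## IV. Conclusions

For high-dimensional distributed BCO with one-point sampling and time-varying constraints, we characterized the joint regret and violation guarantees that one algorithm can give across classes of losses. The error caused by a lack of smoothness can be measured at the sampled points, so the violation budget can follow the smoothness. A lack of strong convexity can remain hidden, so the budget cannot follow the curvature. The optimal dependence on the network and the full characterization for $T>p^3$ are not determined here.

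## Appendix

### A. Useful Lemmas

**Lemma 1.** Let $F$ be Lipschitz on $\mathbb X$, let $y\in\mathbb X$ and let $\gamma\in(0,1]$. Let $u$ be uniform on the unit sphere and $v$ uniform on $\mathbb B^p$. Put $x=(1-\gamma)y+\gamma ru$ and $z=(1-\gamma)y+\gamma rv$. Then

$$\mathbf E[F(x)u]=\frac\gamma P\,\mathbf E\nabla F(z),\qquad \mathbf EF(x)=\mathbf EF(z)+\frac\gamma P\,\mathbf E\langle\nabla F(z),v\rangle.$$

*Proof.* Apply the divergence theorem in the variable $v$ to the fields $F(z)e$, for fixed $e$, and $F(z)v$. The area of the unit sphere is $p$ times the volume of the unit ball. ∎

**Lemma 2** (exponential weights). Let $\tilde\pi_{\rho,t}\propto\exp(-\eta\sum_{s<t}g_{\rho,s})$ on a finite set $\mathcal R$, where $|\eta g_{\rho,t}|\le1$. For every $\rho$ and $\tau$,

$$\sum_{t\le\tau}\big(\langle\tilde\pi_t,g_t\rangle-g_{\rho,t}\big)\le\frac{\ln|\mathcal R|}{\eta}+\eta\sum_{t\le\tau}\langle\tilde\pi_t,g_t^2\rangle.$$

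*Proof.* Telescope the logarithm of the normalizing constant, using $e^{-s}\le1-s+s^2$ for $|s|\le1$. ∎

### B. The Proof of Theorem 1

Let $x^*$ be an optimal point of $\mathcal X_T$. The function $f_t$ is $\mu$-strongly convex, $1$-Lipschitz and bounded by $1$. The function $h_t$ is convex and $1$-Lipschitz, with $0\le h_t\le1$ and $h_t(x^*)=0$.

Fix a copy and a phase, and condition on the history before that phase. Let $\tau\le N$ be its length, and let $\mathbf E_t$ denote expectation given the history before iteration $t$. The event $\{t\le\tau\}$ is determined by that history. All sums over $t$ run up to $\tau$.

The definitions give $|\mathcal R|,|\Gamma|\le\Lambda$, $\frac12\le a_t\le\frac1\nu$ and $\sum_ta_t\le N\Lambda$. For each learner, dropping the subscript $\rho$,

$$\nu\le\rho\le\delta\le\sqrt\rho,\qquad N\nu^2\ge1,\qquad N\nu\rho\delta\ge1,\qquad \pi_t\ge\frac\nu\Lambda,\qquad \frac1{q_t}\le\min\Big\{\frac{4\Lambda}\nu,\ \frac4{\pi_t}+\frac{4\delta}\nu\Big\}.\tag{8}$$

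In a constraint step, the radius $\gamma$ has probability between $\nu/(2\gamma)$ and $\nu/\gamma$. Loss and test steps both have mean radius $\delta$. Thus

$$\mathbf E_t[\gamma\mid\varrho=\rho]\le\frac{\nu}{2\pi_t}+\Lambda\nu.\tag{9}$$

We first quantify the progress of a constraint step.

**Lemma 3.** A constraint step from $y$ to $y^+$ satisfies

$$\mathbf E\|y^+-x^*\|^2\le\|y-x^*\|^2-\frac{\nu}{3600P^2}[h_t(y)-12\nu]_+.$$

*Proof.* Write $h=h_t$ and $\zeta=1/300$. Fix $\gamma$, apply Lemma 1 to $F=\chi_\gamma\circ h$, and let $\vartheta=\mathbf P(4\gamma<h(z)<14\gamma)$. Positive level sets of $h$ have measure zero. Hence $\nabla F(z)$ equals $\nabla h(z)$ on this event and vanishes almost surely outside it. On the event, convexity gives

$$\langle\nabla h(z),y-x^*\rangle\ge h(z)-2\gamma\ge2\gamma.$$

Since the projection is nonexpansive, the expected change of the squared distance, given $\gamma$, is at most

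$$P^{-2}\big(-4\zeta\gamma^2\vartheta+\zeta^2\mathbf EF(x)^2\big).\tag{10}$$

This is always at most $100\zeta^2\gamma^2/P^2$.

Suppose that $h(y)\le12\gamma$. Then $h(z)\le14\gamma$, so $\mathbf EF(z)\le10\gamma\vartheta$. The second identity of Lemma 1 gives $\mathbf EF(x)\le11\gamma\vartheta$, and hence $\mathbf EF(x)^2\le110\gamma^2\vartheta$. In this case (10) is at most $-3\zeta\gamma^2\vartheta/P^2\le0$. This proves the lemma when $h(y)\le12\nu$.

Otherwise, choose $\gamma_0\in\Gamma$ with $6\gamma_0<h(y)\le12\gamma_0$, and average over the radius. At $\gamma_0$ we have $\vartheta=1$, which contributes at most $-\frac32\zeta\nu\gamma_0/P^2$. Larger radii contribute at most zero. Smaller radii sum to less than $\gamma_0$, so they contribute at most $100\zeta^2\nu\gamma_0/P^2=\frac13\zeta\nu\gamma_0/P^2$. The total is at most $-\zeta\nu\gamma_0/P^2\le-\nu h(y)/(3600P^2)$. ∎

We next analyze one learner. Let $\ell_{\rho,t}=\mathbf E_t[f_t(x_t)\mid\varrho=\rho]$.

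**Lemma 4.** For every $\rho\in\mathcal R$,

$$\mathbf E\sum_t\hat h_{\rho,t}\le C\Lambda N\nu,\tag{11}$$

$$\mathbf E\sum_t\big(\ell_{\rho,t}-b_{\rho,t}-f_t(x^*)\big)\le C\Lambda^2N\rho+2N[\lambda_\rho-\mu/2]_+.\tag{12}$$

*Proof.* Drop the subscript $\rho$ and put $e_t=\|y_t-x^*\|^2\le4$. With $v$ uniform on $\mathbb B^p$, let $z=(1-\delta)y_t+\delta rv$ and $g_t=\mathbf E_v\nabla f_t(z)$.

The learner takes a loss step with probability $q_t$ and a constraint step with probability at least $\pi_t/2$. Also, $\mathbf E_t\hat h_t\le\pi_t[h_t(y_t)-12\nu]_+$. Lemmas 1 and 3 give

$$\mathbf E_te_{t+1}\le e_t-\frac2{w_t}\langle g_t,y_t-x^*\rangle+\frac{P^2}{w_t^2\delta^2q_t}-4\xi\,\mathbf E_t\hat h_t.\tag{13}$$

We have $w_t\ge N\rho+\lambda t\ge\lambda(N\nu+t)$ and $P^2=N\lambda\nu\rho\delta$. By (8),

$$\frac{P^2}{w_t\delta^2q_t}\le4a_t\Big(\frac\nu{\pi_t}+\rho\Big).\tag{14}$$

**(i) Violation.** The iterations with $w_t\le N^2$ form an initial segment. Since $w_1\ge1$, the product of $1+\xi\hat h_t$ over this segment is at most $2N^2$. Hence $\xi\sum\hat h_t\le4\Lambda$ on it.

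On the remaining iterations, we telescope (13). By (14) and $|\langle g_t,y_t-x^*\rangle|\le2$, their contribution to $4\xi\,\mathbf E\sum\hat h_t$ is at most

$$4+N^{-2}\sum_{t=1}^N\big(4+4a_t(\Lambda+1)\big)\le C.$$

Finally, $1/\xi\le CN\nu$ because $\nu^2\ge\epsilon$. This proves (11).

**(ii) Smoothing error.** Put $s_t=\mathbf E_v[f_t(y_t)-2f_t(z)+f_t(2z-y_t)]\ge0$. Then $\mathbf E_t\hat s_t=s_t$ and $\mathbf E_t(\hat s_t-8\rho)^2\le22/q_t$. With $\eta'=1/(64\Lambda N\rho)$, (8) gives

$$\eta'|\hat s_t-8\rho|\le\frac12,\qquad \frac{22\eta'}{q_t}\le\frac\nu{\pi_t}+\rho.$$

The stopping rule ensures $\ln M_{\tau+1}\le\ln(1.5N^2)\le2\Lambda$. Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we obtain

$$\mathbf E\sum_ts_t\le C\Lambda^2N\rho+\mathbf E\sum_t\frac\nu{\pi_t}.\tag{15}$$

This holds whether or not the guess $\hat\beta$ is correct.

**(iii) Loss.** Strong convexity at $z$ gives

$$\langle\nabla f_t(z),z-x^*\rangle\ge f_t(z)-f_t(x^*)+\tfrac\mu2\|z-x^*\|^2,$$

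$$\langle\nabla f_t(z),y_t-z\rangle\ge f_t(z)-f_t(2z-y_t)+\tfrac\mu2\|z-y_t\|^2.$$

Adding and averaging over $v$,

$$\langle g_t,y_t-x^*\rangle\ge f_t(y_t)-f_t(x^*)-s_t+\tfrac\mu4e_t.$$

Let $U_t=(w_t-\lambda)e_t\ge0$. Then $U_1\le4N\rho$ and $U_{t+1}\le w_te_{t+1}+4\xi w_t\hat h_t$. Multiply (13) by $w_t$. The terms in $\hat h_t$ cancel, and (14) yields

$$2\big(f_t(y_t)-f_t(x^*)\big)\le U_t-\mathbf E_tU_{t+1}+4[\lambda-\mu/2]_++2s_t+4a_t\Big(\frac\nu{\pi_t}+\rho\Big).$$

By (9), $\ell_t\le f_t(y_t)+\nu/\pi_t+2\Lambda\nu$. Sum over $t$ and use (15). The terms containing $1/\pi_t$ total $(2a_t+2)\nu/\pi_t\le b_t$, which proves (12). ∎

We now prove Theorem 1.

**(i) Regret in one phase.** We have $|\hat\ell_{\rho,t}|\le\Lambda/\nu$ and $b_{\rho,t}\le6\Lambda/\nu$, so Lemma 2 applies to $\hat\ell_t-b_t$. Since $\tilde\pi_t\le2\pi_t$,

$$\mathbf E_t\langle\tilde\pi_t,\hat\ell_t^2\rangle\le2\Lambda,\qquad \eta b_{\rho,t}^2\le b_{\rho,t},\qquad \sum_t\langle\tilde\pi_t,b_t\rangle\le12\Lambda^2N\nu.$$

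Moreover, $\mathbf E_t\hat\ell_t=\ell_t$, $\langle\pi_t-\tilde\pi_t,\ell_t\rangle\le2\nu$ and $1/\nu\le N\nu$. Combining Lemma 2 with (12), we get, for every $\rho\in\mathcal R$,

$$\mathbf E\sum_t\big(f_t(x_t)-f_t(x^*)\big)\le C\Lambda^2N\rho+2N[\lambda_\rho-\mu/2]_+.$$

Let $\bar\rho=\max\{\nu,\Psi^{-1}_{\mu,\hat\beta}(\epsilon/\nu)\}$, and take an integer power of two $\rho\in[2\bar\rho,4\bar\rho)$. If $\rho>1/4$, the regret is trivially at most $CN\bar\rho$. Otherwise, (2) gives $\lambda_\rho\le\frac12\max\{\mu,\rho\}$. Then $\rho\in\mathcal R$, and the expected regret is at most $C\Lambda^2N\bar\rho$.

**(ii) Violation in one phase.** We have $h_t(x_t)\le\sum_\rho\hat h_{\rho,t}+2\gamma+12\nu$, and $\mathbf E_t\gamma\le2\Lambda\nu$ by (9). Hence (11) gives $\mathbf E\sum_th_t(x_t)\le C\Lambda^2N\nu$.

**(iii) Number of phases.** Let $\beta^*$ be the largest power of two not exceeding $\min\{\beta,2N\}$. Since $\|z-y_t\|\le2\delta$, we have $s_t\le\min\{4\delta,4\beta\delta^2\}$. In the phase $\hat\beta=\beta^*$, either $\beta<2\hat\beta$, or $\hat\beta>N$ and $\delta=\rho$. In both cases $s_t\le8\rho$.

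Each $M_\rho$ is then a nonnegative supermartingale. By Ville's inequality, this phase is ended with probability at most $\Lambda/N^2$. Later phases therefore add at most $2\Lambda/N$ to either expectation.

There are at most $2\Lambda$ phases with $\hat\beta\le\beta^*$. Summing over these phases and over the $D$ copies, with $DN\le2T$ and $\Lambda\le L$, proves (3) and (4). ∎

### C. The Proof of Theorem 2

The notation of this subsection is independent of Appendix B. Put $d=\lfloor p/2\rfloor$, $\mu_0=2^{-38}$, $\kappa=1/16$, and

$$\Delta=2^{17}\delta,\qquad \sigma=\frac\rho{8\delta},\qquad K=\Big\lfloor\frac{\rho}{16\lambda\Delta^2}\Big\rfloor,\qquad \varsigma^2=\frac1{48L},\qquad \omega=\Delta\sqrt{\frac{48KL}d}.$$

We have $\delta^2\le\rho\le\delta$ and $\sigma\Delta\kappa^2=64\rho$. For sufficiently small $c$, (5) gives $d\ge L/(3c)$, $\rho\ge1/T$, and

$$1\le K\le T,\qquad K\ge\frac{2^{-39}\rho}{\delta^2\lambda},\qquad K\Delta^2\le\frac\rho{16\lambda}\le\frac1{16},\qquad \mu_0\Delta^2\le\rho,\qquad \omega^2\le\min\Big\{\rho^2,\frac{3L}d\Big\}.\tag{16}$$

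Divide $[T]$ into $K$ consecutive epochs whose lengths differ by at most one. For each $k$, independently draw $v_k\sim\mathcal N(0,\kappa^2I_d/d)$ and a $d\times d$ matrix $W_k$ with independent $\mathcal N(0,1/d)$ entries. Define a walk by

$$o_1=0,\qquad o_{k+1}=o_k+\Delta(v_k,W_kv_k),\qquad x^*=o_{K+1}.$$

In epoch $k$, write $x-o_k=(a,b)$ with $a,b\in\mathbb R^d$. If $p$ is odd, the walk has a zero last coordinate, and that coordinate of $x$ enters only the quadratic terms below. Put $\phi(a)=\sqrt{\Delta^2+\|a\|^2}$, $\psi(a)=a/\phi(a)$, and

$$F_k(x)=\sigma\big(\phi(a)-\Delta\langle v_k,\psi(a)\rangle\big),\qquad H_k(x)=\sqrt{\omega^2+\|b-W_ka\|^2}.$$

The function $H_k$ is convex, and $H_k(o_{k+1})=\omega$. The next lemma describes $F_k$.

**Lemma 5.** If $\|v_k\|\le2\kappa$, then $F_k$ is convex and $2\sigma$-Lipschitz, its gradient is $(2\sigma/\Delta)$-Lipschitz, and

$$F_k(x)-F_k(o_{k+1})\ge\frac{32\rho}{\kappa^2}\|\psi(a)-v_k\|^2-2\rho.$$

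*Proof.* Write $v=v_k$ and $e=(a,\Delta)/\phi\in\mathbb R^{d+1}$. Identify $h\in\mathbb R^d$ with $(h,0)$, and let $h_\perp$ be its component orthogonal to $e$. Differentiation gives

$$\nabla^2\phi[h,h]=\frac{\|h_\perp\|^2}\phi,\qquad \nabla^3\phi[v,h,h]=-\frac{\langle e,v\rangle\|h_\perp\|^2+2\langle e,h\rangle\langle v_\perp,h_\perp\rangle}{\phi^2}.$$

The last coordinate of $h_\perp$ shows that $\Delta|\langle e,h\rangle|\le\phi\|h_\perp\|$. Therefore

$$\Delta|\nabla^3\phi[v,h,h]|\le3\|v\|\,\nabla^2\phi[h,h].$$

Since $\psi=\nabla\phi$ and $0\preceq\nabla^2\phi\preceq I/\Delta$, the first three claims follow.

Next, $\phi/\Delta=(1-\|\psi\|^2)^{-1/2}\ge1+\|\psi\|^2/2$. Hence

$$\frac{F_k(x)}{\sigma\Delta}\ge1-\frac{\|v\|^2}2+\frac{\|\psi-v\|^2}2,\qquad \frac{F_k(o_{k+1})}{\sigma\Delta}=\frac1{\sqrt{1+\|v\|^2}}\le1-\frac{\|v\|^2}2+\frac38\|v\|^4.$$

Subtract, and use $\sigma\Delta\kappa^2=64\rho$ and $\frac38\|v\|^4\le6\kappa^4$. ∎

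We now cut a valley along the future of the walk. Let $z_k=x^*-o_{k+1}$. For a differentiable convex function $G$ on $\mathbb R^p$ used in epoch $k$, define

$$\widetilde G(x)=\min_{0\le s\le1}\{G(x-sz_k)+s\omega\}.$$

**Lemma 6.** The function $\widetilde G$ is convex and has the following properties.

(a) $\widetilde G(x^*)\le G(o_{k+1})+\omega$.

(b) $\widetilde G(x)=G(x)$ whenever $\langle\nabla G(x),z_k\rangle\le\omega$.

(c) $\widetilde G$ inherits any global smoothness constant of $G$. Its Lipschitz constant and supremum norm on $\mathbb B^p$ are at most those of $G$ on $(1+\|z_k\|)\mathbb B^p$.

*Proof.* The minimized expression is jointly convex in $(x,s)$, so $\widetilde G$ is convex. Taking $s=1$ gives (a). In (b), the derivative at $s=0$ is nonnegative.

For (c), let $\beta'$ be a smoothness constant of $G$. Using the minimizing $s$ of $x$ also at $x\pm h$ gives

$$\widetilde G(x+h)+\widetilde G(x-h)-2\widetilde G(x)\le\beta'\|h\|^2.$$

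For a convex function on $\mathbb R^p$, this is equivalent to $\beta'$-smoothness. The other two bounds follow directly from the definition. ∎

Let $Z_{i,t}$ and $Z'_{i,t}$ be independent standard normal variables, and put $G_k(x)=F_k(x)+\frac{\mu_0-\mu}2\|x-o_k\|^2$. For $t$ in epoch $k$, define

$$l^+_{i,t}(x)=G_k(x)+\frac\mu2\|x-o_k\|^2+\varsigma Z_{i,t},\qquad l^-_{i,t}(x)=\widetilde G_k(x)+\frac\mu2\|x-o_k\|^2+\varsigma Z_{i,t},$$

$$c_{i,t}(x)=\frac1{20}\big(e^{\varsigma Z'_{i,t}}\widetilde H_k(x)-4\omega\big).$$

The two instances are $I^\pm=(l^\pm,c)$. Let $\mathcal A$ be the event that, for all indices,

$$\|v_k\|\le2\kappa,\qquad \|W_k\|\le3,\qquad \|o_j-o_k\|\le\Delta\sqrt K,\qquad |\varsigma Z_{i,t}|\le\tfrac12,\qquad |\varsigma Z'_{i,t}|\le\tfrac12.$$

This event does not depend on the algorithm. On $\mathcal A$, we have $\|o_k\|,\|z_k\|\le1/4$. On $\frac54\mathbb B^p$, we then have $|F_k|\le1/4$, $0\le H_k\le7$ and $\|\nabla H_k\|\le4$. Also, $2\sigma/\Delta+\mu_0\le\beta$ because $\rho/\delta^2\le\beta$. Finally, $\widetilde H_k(x^*)\le2\omega$, so $x^*$ is feasible. Lemmas 5 and 6 thus show that

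$$I^+\in\mathcal I(\mu_0,\beta)\quad\text{and}\quad I^-\in\mathcal I(\mu,\beta)\qquad\text{on }\mathcal A.\tag{17}$$

We also use a *reference run*. In it, the algorithm receives the values of $l^+_{i,t}$, and those of $c_{i,t}$ with $H_k$ in place of $\widetilde H_k$. If necessary, extend the algorithm measurably to all real feedback. All three runs use the same internal randomness.

**Lemma 7.** There is an event $\mathcal A'\subseteq\mathcal A$ of probability at least $1-T^{-2}$ on which the three runs select the same points. On $\mathcal A'$, we have $\widetilde G_k=G_k$ and $\widetilde H_k=H_k$ at every point selected in epoch $k$.

*Proof.* By Gaussian concentration, an $\mathcal N(0,s^2I_d/d)$ vector has norm above $2s$ with probability at most $e^{-d/2}$. Likewise, $\mathbf P(\|W_k\|>3)\le e^{-d/2}$. Given all the $v_k$, the vectors $W_kv_k$ are independent with laws $\mathcal N(0,\|v_k\|^2I_d/d)$. A union bound gives

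$$\mathbf P(\mathcal A^c)\le CK^2e^{-d/2}+4nTe^{-6L}.$$

In the reference run, everything up to the end of epoch $k$ is independent of $(v_j,W_j)_{j>k}$. For a fixed vector $g=(g_a,g_b)$ with $\|g\|\le4$,

$$\langle g,z_k\rangle=\Delta\sum_{j>k}\langle g_a,v_j\rangle+\Delta\sum_{j>k}\langle g_b,W_jv_j\rangle.$$

The first term is centered normal with variance at most $\Delta^2K/d$. So is the second, conditionally on vectors $v_j$ of norm at most $2\kappa$. Each exceeds $\omega/2$ with probability at most $e^{-6L}$.

Apply this to $\nabla G_k(x)$ and $\nabla H_k(x)$ at all $nT$ points of the reference run. Let $\mathcal A'$ be the part of $\mathcal A$ on which all these inner products are at most $\omega$. For small $c$, its probability is at least $1-T^{-2}$. Lemma 6(b) and induction on $t$ finish the proof. ∎

It remains to show that learning $v_k$ requires violation. Fix an epoch of the reference run and drop the index $k$. Its $m$ samples are ordered by iteration and then by agent. Write $\psi_j$ and $H_j$ for the values of $\psi$ and $H$ at the $j$th sample.

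**Lemma 8.** For every $j\le m$,

$$\mathbf E\|\psi_j-v\|^2\ge\frac{\kappa^2}2\exp\Big(-\frac{4m}{\varsigma^2d^3}-\frac{\sigma^2}{\varsigma^2d^2}\sum_{i=1}^m\mathbf E\min\{\Delta,H_i\}^2\Big).$$

*Proof.* Let $\mathcal F_j$ contain the internal randomness, all variables of earlier epochs, and the first $j$ answers of this epoch. The $j$th sample $(a_j,b_j)$ is $\mathcal F_{j-1}$-measurable. Its answer is equivalent to the pair

$$\sigma\Delta\langle v,\psi_j\rangle-\varsigma Z_j,\qquad \ln H_j+\varsigma Z_j'.$$

The posterior of $(v,W)$ therefore factorizes. That of $v$ is Gaussian with covariance $\frac{\kappa^2}d(I+A_j)^{-1}$, where

$$A_j=\frac{\kappa^2\sigma^2\Delta^2}{d\varsigma^2}\sum_{i\le j}\psi_i\psi_i^\top.$$

Every $\psi_j$ is $\mathcal F_m$-measurable. The arithmetic–geometric mean inequality and Jensen's inequality give

$$\mathbf E\|\psi_j-v\|^2\ge\frac{\kappa^2}d\,\mathbf E\operatorname{tr}(I+A_m)^{-1}\ge\kappa^2\exp\Big(-\frac1d\mathbf E\ln\det(I+A_m)\Big).\tag{18}$$

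**(i) Information about $W$.** Let $S_j\in\mathbb R^{d\times d}$ be the gradient of the log posterior density of $W$ given $\mathcal F_j$, evaluated at $W$. Put

$$Q_j=d^{-2}\,\mathbf E[S_j^\top S_j\mid\mathcal F_j],\qquad \vartheta_j=\mathbf E[H_j^{-2}\mid\mathcal F_{j-1}].$$

Since $S_0=-dW$, we have $Q_0=I$. Bayes' rule gives

$$S_j=S_{j-1}+\frac{Z_j'}\varsigma\cdot\frac{(Wa_j-b_j)a_j^\top}{H_j^2}.$$

The variable $Z'_j$ is independent of $(W,\mathcal F_{j-1})$, and $\|Wa_j-b_j\|\le H_j$. Hence

$$\mathbf E[Q_j\mid\mathcal F_{j-1}]\preceq Q_{j-1}+\frac{\vartheta_j}{\varsigma^2d^2}a_ja_j^\top.\tag{19}$$

**(ii) A Hardy-type inequality.** For $z\in\mathbb R^d$, the matrix field $W\mapsto(Wa_j-b_j)z^\top/H_j^2$ has divergence

$$\langle a_j,z\rangle\Big(\frac d{H_j^2}-\frac{2\|Wa_j-b_j\|^2}{H_j^4}\Big).$$

Integrate by parts against the posterior given $\mathcal F_{j-1}$. This is justified because $H_j\ge\omega$, the density is smooth with Gaussian tails, and its score grows at most linearly. The Cauchy–Schwarz inequality gives

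$$(d-2)\vartheta_j|\langle a_j,z\rangle|\le\mathbf E\big[\|S_{j-1}z\|/H_j\mid\mathcal F_{j-1}\big]\le d\sqrt{\vartheta_j\,z^\top Q_{j-1}z}.$$

Since $d\ge4$,

$$\vartheta_ja_ja_j^\top\preceq4Q_{j-1}.\tag{20}$$

**(iii) A joint potential.** Put $Y_j=I+A_j+Q_j$. By (20) and $Y_{j-1}\succeq I$,

$$a_j^\top Y_{j-1}^{-1}a_j\le\min\{\|a_j\|^2,4/\vartheta_j\}.$$

The function $\ln\det$ is concave and increasing, and $\psi_j=a_j/\phi(a_j)$. So (19) implies

$$\mathbf E[\ln\det Y_j\mid\mathcal F_{j-1}]\le\ln\det Y_{j-1}+\frac4{\varsigma^2d^2}+\frac{\kappa^2\sigma^2}{\varsigma^2d}\min\Big\{\Delta^2,\frac4{\vartheta_j}\Big\}.$$

By Jensen's inequality,

$$\min\Big\{\Delta^2,\frac4{\vartheta_j}\Big\}\le\frac8{\Delta^{-2}+\vartheta_j}\le\mathbf E\Big[\frac8{\Delta^{-2}+H_j^{-2}}\,\Big|\,\mathcal F_{j-1}\Big]\le8\,\mathbf E\big[\min\{\Delta,H_j\}^2\mid\mathcal F_{j-1}\big].$$

Sum over $j$, and use $8\kappa^2\le1$, $Y_0=2I$ and $I+A_m\preceq Y_m$. Substitution into (18) proves the lemma. ∎

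We now prove Theorem 2. Suppose that $R(\mu,\beta)\le\rho T$ and that $V=V(\mu_0,\beta)$ is smaller than the bound in (6).

**(i) Small violation on $I^+$ prevents learning.** On $\mathcal A'$, a sample with $H_k(x_{i,t})>16\omega$ has $c_{i,t}(x_{i,t})\ge H_k(x_{i,t})/80$. So every sample satisfies

$$\min\{\Delta,H_k(x_{i,t})\}^2\le256\omega^2+80\Delta[c_{i,t}(x_{i,t})]_+.$$

The complement of $\mathcal A'$ adds at most $\Delta^2/T^2\le\omega^2$ per sample in expectation. By (17), the reference run satisfies

$$\sum_{i,t}\mathbf E\min\{\Delta,H_k(x_{i,t})\}^2\le257nT\omega^2+80n\Delta V.$$

Each epoch has at most $2nT/K$ samples, and (16) gives $\sigma^2\Delta/K\le C\Psi_{\mu,\beta}(\rho)$. Average Lemma 8 over all samples and apply Jensen's inequality. Using $\omega^2\le3L/d$ and (5), we obtain

$$\frac1{nT}\sum_{i,t}\mathbf E\|\psi_{i,t}-v_k\|^2\ge\frac{\kappa^2}2\exp\Big(-\frac{CnTL^2}{Kp^3}-\frac{CnL\Psi_{\mu,\beta}(\rho)V}{p^2}\Big)\ge\frac{\kappa^2}4\tag{21}$$

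for sufficiently small $c$.

**(ii) Failure to learn causes regret on $I^-$.** On $\mathcal A'$, Lemmas 5–7 and (16) show that every selected point $x$ satisfies

$$\begin{aligned}l_t^-(x)-l_t^-(x^*)&\ge F_k(x)-F_k(o_{k+1})-\frac{\mu_0}2\|o_{k+1}-o_k\|^2-\omega-\frac\mu2\|x^*-o_k\|^2\\&\ge\frac{32\rho}{\kappa^2}\|\psi(a)-v_k\|^2-5\rho.\end{aligned}$$

Since $\|\psi\|\le1$, the Cauchy–Schwarz inequality shows that the complement of $\mathcal A'$ contributes at most $C/T$ to the left side of (21). On $\mathcal A\setminus\mathcal A'$, the regret is at least $-2T$. By (17) and the feasibility of $x^*$,

$$\rho\ge\frac1T\mathbf E\big[\text{Net-Reg}(I^-)\,\mathbf 1_{\mathcal A}\big]\ge8\rho-5\rho-\frac{C\rho}T-\frac2{T^2}.$$

Because $\rho\ge1/T$ and $T\ge p\ge1/c$, the right side exceeds $\rho$ for small $c$. This contradiction proves (6). ∎

### D. The Proofs of Corollaries 1 and 2

Work in the high-dimensional regime. We first claim that, for $0<U\le2\sqrt n\,T$,

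$$V(\mu_0,\beta)\le U\quad\Longrightarrow\quad R(\mu,\beta)=\tilde\Omega\big(T\min\{1,\Psi_{\mu,\beta}^{-1}(p^2/U)\}\big).\tag{22}$$

Take $\rho=\min\{\mu_0,\Psi_{\mu,\beta}^{-1}(cp^2/(2nLU))\}$. Then $\rho\lambda\ge\min\{\mu_0^2,cp^2/(2nLU)\}$ and $\rho/(\delta^2\lambda)\ge1$. Since $\theta<3$, condition (5) holds for large $p$. Theorem 2 now forces $R(\mu,\beta)>\rho T$, and (2) gives (22).

*Proof of Corollary 1.* We always have $J\le2\sqrt n\,T$. For $\rho\le1$, we have $\Psi_{\mu_0,\beta}(\rho)\le\rho^{3/2}$. So (22) with $\mu=\mu_0$ gives

$$J(\mu_0,\beta)=\tilde\Omega(p^{4/5}T^{3/5}).$$

For large $p$, this exceeds both $p^2$ and $T\sqrt\epsilon$. Apply (22) with $U=J(\mu_0,\hat\beta)$, and use the inclusions $\mathcal I(\mu_0,\hat\beta)\subseteq\mathcal I(\mu,\hat\beta)\subseteq\mathcal I(\mu,\beta)$. This proves (7).

For the converse, take $\nu(\hat\beta)=\min\{J(\mu_0,\hat\beta)/T,1/16\}$. Then $T\nu(\hat\beta)$ is within a constant factor of $J(\mu_0,\hat\beta)$, and $\epsilon$ is within a constant factor of $p^2/T$. By (2), the bounds (3) and (4) are at most the expression in (7), up to logarithmic factors. ∎

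*Proof of Corollary 2.* (a) If $J(\mu,\beta)\le T\rho_*$, then $V(\mu_0,\beta)\le T\rho_*$. So (22) gives $R(\mu,\beta)=\tilde\Omega(T\rho_*)$.

For the upper bound, take $\nu(\hat\beta)=\rho_*(\mu,\hat\beta)$. This is nondecreasing in $\hat\beta$. It lies between $(p^2/T)^{2/5}$ and $(p^2/T)^{1/4}$, so it is admissible for large $p$. Theorem 1 and (2) give the claim. The first two columns of TABLE II follow from

$$\Psi_{0,\infty}=\rho^3,\qquad \Psi_{\mu_0,\infty}=\mu_0\rho^2,\qquad \Psi_{0,1}=\rho^{5/2},\qquad \Psi_{\mu_0,1}=\mu_0\rho^{3/2}\qquad(\rho\le\mu_0).$$

(b) Here $\rho_*=\rho_*(0,\beta)$ is polynomially small. By (22) and (2), the hypothesis forces

$$p^2/V(\mu_0,\beta)=\tilde{\mathcal O}(\Psi_{0,\beta}(\rho_*))=\tilde{\mathcal O}\big(p^2/J^*(0,\beta)\big).$$

(c) By (22), $R(0,\beta)=\tilde\Omega\big(T\Psi_{0,\beta}^{-1}(p^2/J^*(\mu_0,\beta))\big)$. This has order $T(p^2/T)^{2/9}$ for $\beta=\infty$ and $T(p^2/T)^{6/25}$ for $\beta=1$. Theorem 1 with the constant budget $\nu=\rho_*(\mu_0,\beta)$ attains it. ∎
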